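\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\rm R}}
\newcommand{\cR}{{\cal R}}
\newcommand{\sat}{\mathop{\rm sat}}

\title{Pontryagin's principle of stabilization\\ in the presence of caustics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider stationary systems in $\R^n$ with linear growth and a compact control set that are locally stabilizable in Filippov's sense, uniformly in the initial time. Such a system is stabilizable over a compact set by a feedback with added integrators if and only if the set has a deformation that never outruns the wave fronts of Pontryagin's relaxed extremals. Caustics are allowed. It suffices to add $n+1$ integrators with a prescribed initial state, and they cannot always be dispensed with. A sharp Osgood bound on the adjoint variable reduces the condition to contractibility of the set inside the region covered by the extremals.
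\end{abstract}

\section{INTRODUCTION}

Whether a local stabilizer can be extended over a given compact set depends on how solutions of the closed loop are understood. For sampled solutions \cite{CLSS} and for Carath\'eodory solutions \cite{AB}, asymptotic controllability is enough. For Filippov solutions it is not: a stationary stabilizer then requires a smooth control Lyapunov function \cite{CLS}, see also \cite{CR}. Time-dependent stabilizers are available for systems without drift \cite{Coron92} and, locally, under continuous reachability and further assumptions \cite{Coron95}. Nikitin \cite{Nikitin} proposed to decide the question by means of Pontryagin's extremals, viewed as rays of light emitted by a small neighborhood of the origin. His necessary condition (Theorem 3.1 there) is that the rays illuminate the set. His sufficient condition (Theorem 3.2 there) adds that the extremal control is a function of the state on the Lagrangian manifold formed by the rays. The recent account \cite{Clark} likewise obtains a stabilizer when a Lagrangian manifold is a graph, and treats caustics as the obstruction to this construction.

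\vspace{0.1cm}

This paper gives a condition on the rays that is both necessary and sufficient (Theorem \ref{main}). It applies to locally stabilizable stationary systems with linear growth and a compact control set, when the controller may contain integrators with a prescribed initial state. Rays with different controls may cross in any manner. The condition asks for a deformation of the set, which need not consist of trajectories, and compares its velocity with that of the rays it meets. It yields a test that involves only a finite interval of time (Theorem \ref{test}). Under an Osgood bound on the adjoint variable it becomes purely topological (Theorem \ref{osgood}). That bound is sharp, so illumination alone is not sufficient (Theorem \ref{sharp}). The feedback in \cite{Nikitin} has no integrators. Our last example shows that they are unavoidable under our conditions, and we do not characterize stabilizability without them.

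\vspace{0.1cm}

Several ideas are borrowed. Lifting a path of states to a path of controls is the continuation method of \cite{Sussmann}, \cite{Chitour}; homotopy lifting for end point maps with unbounded controls is studied in \cite{DR}, \cite{BL}. Our lifting lemma works with bounded controls and needs an inequality only along extremals. It is similar in spirit to the non-characteristic deformation lemma of \cite{KS}. The integral condition goes back to Hadamard's inversion theorem \cite{Hadamard}. Closing the loop by storing the state in a dynamic extension is a familiar device, cf. \cite{Coron94}.

\section{PRELIMINARIES}

We study the system
\begin{equation}
\label{system}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\Omega ,
\end{equation}
where $\Omega\subset\R^m$ is compact, $f$ and $f_x=\partial f/\partial x$ are continuous, and $\|f(x,u)\|\le Q(1+\|x\|)$. No convexity is assumed. A feedback is a Borel function $u(t,x)$ with values in $\Omega$, and solutions of the closed loop are Filippov solutions. They exist for all $t\ge t_0$. Those which start in a compact set at a given time form a compact set with respect to uniform convergence on bounded intervals \cite{Filippov}. The letter $K$ always denotes a nonempty compact subset of $\R^n$.

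\begin{definition}
A feedback stabilizes (\ref{system}) over $K$ if the origin is an equilibrium of the closed loop, stable uniformly in the initial time, and every solution that starts in $K$ at any time tends to the origin.
\end{definition}

Uniformity is automatic for a stationary feedback.

\begin{definition}
The system (\ref{system}) is stabilizable over $K$ with $k\ge 0$ integrators if, for some $z_0\in\R^k$, some feedback stabilizes
$$
\dot x=f(x,u),\quad \dot z=v,\qquad (u,v)\in\Omega\times[-1,1]^k,
$$
over $K\times\{z_0\}$.
\end{definition}

Fix $V\in C^1(\R^n)$ with $V(0)=0$ and $V>0$ elsewhere. Fix $\varepsilon>0$ such that $B=\{V\le\varepsilon\}$ is compact and $\nabla V\neq0$ on $\{V=\varepsilon\}$. One may always take $V=\frac12\|x\|^2$. Local stabilizability is expressed by the hypothesis
\begin{itemize}
\item[(H)] a feedback $w(t,x)$ stabilizes (\ref{system}) over $B$.
\end{itemize}
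We do not require $V$ to be a Lyapunov function for $w$.

\vspace{0.1cm}

For a probability measure $\lambda$ on $\Omega$ put $f(x,\lambda)=\int f(x,u)\,d\lambda(u)$, and similarly for $f_x$. A relaxed control is a measurable family $\mu=(\mu_t)_{0\le t\le1}$ of such measures. The set $\cR$ of relaxed controls is convex, compact and metrizable in its weak topology \cite[Chapter IV]{Warga}. A Filippov solution satisfies $\dot x\in{\rm co}\,f(x,\Omega)$, so it is a trajectory of a relaxed control. In particular, under (H) there is a measure $\lambda^0$ with $f(0,\lambda^0)=0$.

We need two standard approximations, each depending on a parameter $\kappa>0$.
\begin{itemize}
\item[(A1)] Extend $\mu_t$ outside $[0,1]$ by a fixed measure and replace it by its average $\mu^\kappa_t$ over $[t-\kappa,t+\kappa]$. Then $f(x,\mu^\kappa_t)$ is continuous in $(x,t,\mu)$.
\item[(A2)] Take a finite continuous partition of unity $\{\psi_i\}$ on $\Omega$ with supports of diameter less than $\kappa$, and a point $u_i$ in each support. Divide $[0,1]$ into intervals $J$ shorter than $\kappa$. On each $J$ apply $u_1,u_2,\dots$ in turn, for the times $\int_J\int\psi_i\,d\mu_t\,dt$. This gives an ordinary control whose switching times are continuous in $\mu$.
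\end{itemize}
Both operations tend to the identity of $\cR$ uniformly as $\kappa\to0$, as one sees by integrating a continuous function of $(t,u)$.

\section{NECESSARY AND SUFFICIENT CONDITIONS}

We begin with the free end problem for $V$, with the duration $\tau\ge0$ scaled to the unit interval. For $x\in\R^n$ and $\mu\in\cR$ define $\xi$, $p$ and $G$ by
\begin{equation}
\label{state}
\begin{aligned}
\dot\xi&=\tau f(\xi,\mu_t), & \xi(0)&=x,\\
\dot p&=-\tau f_x(\xi,\mu_t)^Tp, & p(1)&=\nabla V(\xi(1)),
\end{aligned}
\qquad\quad G(x,\mu,\tau)=V(\xi(1)).
\end{equation}
By Gronwall's inequality, $\xi$ and $p$ depend continuously on $(x,\mu,\tau)$ in the uniform norm. For $\mu,\eta\in\cR$ the function $G(x,\mu+r(\eta-\mu),\tau)$, $0\le r\le1$, is differentiable in $(x,\tau,r)$, and its derivatives are jointly continuous in $(x,\tau,r,\mu,\eta)$. At $r=0$ the variational equation gives
\begin{equation}
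\label{deriv}
\begin{gathered}
G_x=p(0),\qquad G_\tau=\int_0^1\langle p,f(\xi,\mu_t)\rangle\,dt,\\
G_r=D(x,\mu,\tau;\eta):=\tau\int_0^1\langle p,f(\xi,\eta_t)-f(\xi,\mu_t)\rangle\,dt .
\end{gathered}
\end{equation}
The function $D$ is affine in $\eta$, and $d(x,\mu,\tau)=\min_{\eta}D(x,\mu,\tau;\eta)$ is continuous and nonpositive.

Pontryagin's Hamiltonian is
$$
S(x,\nu)=\min_{u\in\Omega}\langle\nu,f(x,u)\rangle .
$$
A {\it ray of level} $e$ is a solution of
\begin{equation}
\label{ray}
\begin{gathered}
\frac{dx}{d\tau}=-f(x,\lambda_\tau),\qquad \frac{d\nu}{d\tau}=f_x(x,\lambda_\tau)^T\nu,\\
V(x(0))=e,\qquad \nu(0)=\nabla V(x(0)),
\end{gathered}
\end{equation}
where $\lambda_\tau$ is a measurable family of probability measures such that $\langle\nu,f(x,\lambda_\tau)\rangle=S(x,\nu)$ almost everywhere. This is the Hamiltonian system of \cite{Nikitin}, with sliding arcs included. Let $L_\varepsilon$ be the set of all values $(x,\nu)$ of rays of level $\varepsilon$. The {\it illuminated region} $A$ is the union of $B$ and the projection of $L_\varepsilon$ onto the $x$-space.

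The function $S$ is constant along a ray. Indeed, it is absolutely continuous there. For almost every $\tau$ it is touched from above at $s=\tau$ by $\langle\nu(s),f(x(s),\lambda_\tau)\rangle$, whose derivative at $s=\tau$ is zero by (\ref{ray}). Hence $S$ is bounded on $L_\varepsilon$. If the transversality condition
\begin{itemize}
\item[(T)] $S(x,\nabla V(x))<0$ for $V(x)=\varepsilon$
\end{itemize}
holds, then $S\le-\gamma$ on $L_\varepsilon$ for some $\gamma>0$.

By measurable selection, $\min_\eta\int\langle p,f(\xi,\eta_t)\rangle dt=\int S(\xi,p)\,dt$. Reversing time in (\ref{state}) therefore gives the following fact.
\begin{itemize}
\item[(R)] Let $\tau>0$. Then $d(x,\mu,\tau)=0$ if and only if $s\mapsto(\xi,p)(1-s/\tau)$ is a ray with the measures $\mu_{1-s/\tau}$. In that case the ray has level $G$, its value at time $\tau$ is $(x,\nu)$ with $\nu=G_x$, and $G_\tau=S(x,\nu)$. Every ray on $[0,\tau]$ arises in this way.
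\end{itemize}

\begin{definition}
A deformation of $K$ is a continuous map $h:[0,T]\times K\to\R^n$, $T>0$, with a continuous derivative $h_\tau$ in the first argument, such that
$$
V(h(0,a))<\varepsilon,\qquad h(T,a)=a\qquad\forall\,a\in K .
$$
It does not outrun the light if
\begin{equation}
\label{light}
\langle\nu,h_\tau(\tau,a)\rangle\le-S(h(\tau,a),\nu)
\end{equation}
whenever a ray of level at most $\varepsilon$ takes the value $(h(\tau,a),\nu)$ at time $\tau$.
\end{definition}

The right side of (\ref{light}) equals $\langle\nu,dx/d\tau\rangle$ on the ray. Thus a moving point that meets a wave front must not advance in the direction $\nu$ faster than the front does. At other moments its motion is unrestricted.

The link between deformations and feedbacks is the following property of $K$.
\begin{itemize}
\item[(P)] There are $T>0$ and a continuous map $\mu:K\to\cR$ such that $G(a,\mu(a),T)<\varepsilon$ for all $a\in K$.
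\end{itemize}
We first prove the necessary conditions, which do not use (H).

\begin{theorem}
\label{necess}
If (\ref{system}) is stabilizable over $K$ with $k\ge0$ integrators, then (P) holds for every $\varepsilon>0$. If (P) holds, then $K$ has a deformation that satisfies (\ref{light}) for all $\tau$, $a$ and $\nu\in\R^n$.
\end{theorem}

{\bf Proof.} Write $X=(x,z)$. Let $(u,v)(t,X)$ be the stabilizer and $F(t,X)$ the closed loop field. By uniform stability there is $\delta>0$ such that $\|X(t_1)\|<\delta$ implies $V(x(t))<\varepsilon$ for all $t\ge t_1$. Every solution starting in $K\times\{z_0\}$ at time $0$ enters the open ball $\|X\|<\delta$. By compactness, all of them do so before some time $T$. Hence $V(x(T))<\varepsilon$ for all these solutions.

Let $\rho_j$ be a smooth probability density supported in the ball of radius $1/j$. Let $\lambda_j(t,X)$ be the image of the measure $\rho_j(X-Y)\,dY$ under $Y\mapsto u(t,Y)$, and put
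\begin{equation}
\label{moll}
F_j(t,X)=\Big(f(x,\lambda_j(t,X)),\ \int v(t,Y)\rho_j(X-Y)\,dY\Big).
\end{equation}
This field is measurable in $t$, locally Lipschitz in $X$ uniformly in $t$, and has linear growth. Its solution $X_j(t,a)$ with $X_j(0,a)=(a,z_0)$ is unique and continuous in $a$.

We claim that $V(x_j(T,a))<\varepsilon$ for all $a\in K$ when $j$ is large. Otherwise some sequence $X_j(\cdot,a_j)$ converges uniformly on $[0,T]$ to a function $X$ with $V(x(T))\ge\varepsilon$, and the derivatives converge weakly. Fix $r>0$. Let $C_r(t)$ be the closed convex hull of the essential values of $F(t,\cdot)$ on the ball of radius $r$ about $X(t)$. By (\ref{moll}), the distance from $\dot X_j(t,a_j)$ to $C_r(t)$ tends to zero uniformly in $t$. Mazur's lemma gives $\dot X(t)\in C_r(t)$ almost everywhere. As $r$ is arbitrary, $X$ is a Filippov solution starting in $K\times\{z_0\}$, which is a contradiction.

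For large $j$ put $\mu(a)_t=\lambda_j(Tt,X_j(Tt,a))$. Since $\lambda_j$ is Lipschitz in $X$ in total variation, $\mu(a)$ is continuous in $a$. This proves (P).

Now assume (P). Apply (A1) to $\mu(a)$. For small $\kappa$ the inequality in (P) persists, because $G(\cdot,\cdot,T)$ is uniformly continuous on $K\times\cR$. Let $\xi_a$ be the resulting trajectory, and put $h(\tau,a)=\xi_a(1-\tau/T)$. Then $h$ is a deformation of $K$ and $-h_\tau\in{\rm co}\,f(h,\Omega)$. This gives (\ref{light}) for every $\nu$.

{\bf Q.E.D.}

\vspace{0.1cm}

For the converse we carry a family of controls along the deformation. A control that is not extremal can be improved. For an extremal control, an inequality of the type (\ref{light}) makes improvement unnecessary.

\begin{lemma}
\label{lift}
Let $0\le\tau_1<\tau_2$. Let $h$ and $h_\tau$ be continuous on $[\tau_1,\tau_2]\times K$, and let $e(\tau)$ be a positive $C^1$ function on $[\tau_1,\tau_2]$. Suppose that
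\begin{equation}
\label{strict}
\langle\nu,h_\tau(\tau,a)\rangle+S(h(\tau,a),\nu)<e'(\tau)
\end{equation}
whenever a ray of level $e(\tau)$ takes the value $(h(\tau,a),\nu)$ at time $\tau$. If for $\tau=\tau_1$ there is a continuous map $\mu:K\to\cR$ with
\begin{equation}
\label{below}
G(h(\tau,a),\mu(a),\tau)<e(\tau)\qquad\forall\,a\in K,
\end{equation}
then such a map exists for $\tau=\tau_2$.
\end{lemma}

{\bf Proof.} On the compact metric space $Z=[\tau_1,\tau_2]\times K\times\cR$, with points $q=(\tau,a,\mu)$, consider
$$
\Phi(q)=G(h(\tau,a),\mu,\tau)-e(\tau),\qquad \Phi_\tau=\langle G_x,h_\tau\rangle+G_\tau-e' .
$$
Write $D(q;\eta)$ and $d(q)$ for $D$ and $d$ evaluated at $(h(\tau,a),\mu,\tau)$. Let $Z_0=\{\Phi=0\}$. On $Z_0$ we have $\tau>0$. Indeed, $\Phi$ does not depend on $\mu$ when $\tau=0$, and it is then negative by (\ref{below}).

If $q\in Z_0$ and $d(q)=0$, then $\Phi_\tau(q)<0$ by (R) and (\ref{strict}). Since $d\le0$, the open sets $\{\Phi_\tau+Nd<0\}$, $N=1,2,\dots$, increase and cover $Z_0$. Fix $N$ for which one of them contains $Z_0$.

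Each point of $Z_0$ now has a neighborhood on which $G>0$ and $\Phi_\tau+ND(\,\cdot\,;\eta)<0$ for some fixed $\eta\in\cR$. Finitely many of these neighborhoods, with controls $\eta_1,\dots,\eta_I$, cover $Z_0$. Take a partition of unity $\chi_0,\chi_1,\dots,\chi_I$ subordinate to $Z\setminus Z_0$ and these neighborhoods, and put
$$
\eta(q)=\chi_0(q)\mu+\sum_{i=1}^I\chi_i(q)\eta_i,\qquad \Psi(q)=\Phi_\tau(q)+ND(q;\eta(q)).
$$
Both maps are continuous, and $\Psi<0$ on $Z_0$ because $D$ is affine in $\eta$. By compactness there is $c>0$ such that $\Psi\le-c$ wherever $|\Phi|\le c$.

Let $0<\sigma\le1/N$ and $\tau+\sigma\le\tau_2$. The point
$$
q^+=\big(\tau+\sigma,\ a,\ \mu+N\sigma(\eta(q)-\mu)\big)
$$
belongs to $Z$ and depends continuously on $q$. Joint continuity of the derivatives of $G$ gives
$$
\Phi(q^+)=\Phi(q)+\sigma\Psi(q)+o(\sigma)
$$
uniformly in $q$. So for all sufficiently small $\sigma$, independently of $q$, the inequality $\Phi(q)<0$ implies $\Phi(q^+)<0$. For $\Phi(q)\ge-c$ this follows from $\Psi\le-c$, and for $\Phi(q)<-c$ from the boundedness of $\Psi$. Take $\sigma=(\tau_2-\tau_1)/j$ with $j$ large, and apply the map $q\mapsto q^+$ to $(\tau_1,a,\mu(a))$ exactly $j$ times. The last component of the result is the required map.

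{\bf Q.E.D.}

\vspace{0.1cm}

We can now state the main result.

\begin{theorem}
\label{main}
Under (H), each of the following statements is equivalent to (P).
\begin{itemize}
\item[(i)] The system (\ref{system}) is stabilizable over $K$ with some number of integrators.
\item[(ii)] It is stabilizable over $K$ with $n+1$ integrators, by a feedback for which $u=w(t,x)$ near the equilibrium.
\item[(iii)] $K$ has a deformation that does not outrun the light.
\end{itemize}
If (T) also holds, they are equivalent to
\begin{itemize}
\item[(iv)] $K$ has a deformation $h$ such that
$$
\sup\{\langle\nu,h_\tau(\tau,a)\rangle:\ 0\le\tau\le T,\ a\in K,\ (h(\tau,a),\nu)\in L_\varepsilon\}<+\infty .
$$
\end{itemize}
The feedback in (ii) can be chosen stationary or periodic in time if $w$ is so. If $w$ is continuous and $\Omega$ is convex, it can in addition be chosen continuous.
\end{theorem}

{\bf Proof.} Clearly (ii) implies (i). By Theorem \ref{necess}, (i) implies (P) and (P) implies (iii). The same theorem shows that (P) implies (iv), since $S$ is bounded on $L_\varepsilon$.

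Assume (iii). Choose an affine function $e$ with
$$
\max_{a\in K}V(h(0,a))<e(0)<e(T)=\varepsilon .
$$
As $e'>0$, (\ref{light}) implies (\ref{strict}). At $\tau=0$ any constant map $\mu$ satisfies (\ref{below}). Lemma \ref{lift} gives (P).

Assume (iv) and (T). Replacing $h(\tau,a)$ by $h(\tau/c,a)$ with large $c$, we make the supremum in (iv) less than $\gamma$. Then Lemma \ref{lift} applies with $e\equiv\varepsilon$ and again gives (P).

It remains to deduce (ii) from (P). Apply (A2) with small $\kappa$ and return to the original time scale. We obtain an ordinary control $u^*(a,t)$, $0\le t\le T$, which steers each $a\in K$ into a fixed compact subset of $\{V<\varepsilon\}$. It runs through a fixed finite list of values, with switching times $0\le s_1(a)\le\dots\le s_I(a)\le T$ that are continuous in $a$. Extend these times continuously to all $a\in\R^n$, keeping the inequalities. This is done by Tietze's theorem followed by the projection onto the convex set of ordered tuples. Extend $u^*$ to $t<0$ and $t>T$ by a fixed value.

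Let $M>0$ bound $\|f\|$, for all $u\in\Omega$, on a neighborhood of all relaxed trajectories of duration $T$ that start in $K$. Let $\sat$ denote coordinatewise saturation to $[-1,1]$. Take $z=(\zeta,\theta)\in\R^n\times\R$ and $z_0=(0,T+2)$. Put $\dot\theta=-\sat\theta$ and
\begin{equation}
\label{feedback}
\begin{aligned}
u&=u^*(x+M\zeta,\,T+2-\theta), & \dot\zeta&=-\sat(f(x,u)/M) && \mbox{for }\theta>2,\\
u&=w(t,x), & \dot\zeta&=-\sat\zeta && \mbox{for }\theta\le2 .
\end{aligned}
\end{equation}
Consider a Filippov solution starting at $(a,z_0)$, $a\in K$, at time $t_0$. For $0<t-t_0<T$ we have $\theta=T+2-(t-t_0)>2$, and the saturation in $\dot\zeta$ is inactive near the solution. The linear relation $\dot x+M\dot\zeta=0$ survives Filippov's convexification, so $x+M\zeta\equiv a$. Unless $t-t_0$ is one of the numbers $s_i(a)$, the feedback $u$ is constant near the current state. Thus $x$ is the trajectory of $u^*(a,\cdot)$, and $x(t_0+T)\in B$.

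The region $\theta<2$ is forward invariant. There the closed loop is the product of $\dot x=f(x,w(t,x))$ and $\dot z=-\sat z$. By (H), the solution tends to the origin and the origin is uniformly stable. Time enters (\ref{feedback}) only through $w$.

Finally, let $\Omega$ be convex and $w$ continuous. Replace $u^*(a,t)$ by its average over $[t-\kappa',t+\kappa']$. The average is continuous in $(a,t)$ and differs from $u^*$ on a set of times of measure $O(\kappa')$, uniformly in $a$. Use the first line of (\ref{feedback}) for $\theta\ge2$, the second for $\theta\le2-\kappa'$, and interpolate linearly in between. The feedback is then continuous. For small $\kappa'$ we still have $x(t_0+T+\kappa')\in B$, and the same argument applies.

{\bf Q.E.D.}

\vspace{0.1cm}

Since (iii) is necessary also for $k=0$, it follows from every sufficient condition for stabilization in the sense of Definition 1. Statement (iv) shows that, under (H) and (T), stabilizability with integrators is determined by $B$ and the set $L_\varepsilon$ alone.

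\vspace{0.1cm}

The integrators may start at $z_0=0$ if $0\notin K$, or if $h(\tau,0)\equiv0$. In the second case start Lemma \ref{lift} from the constant control $\lambda^0$. Since $\eta(q)=\mu$ where $G=0$, the control attached to $a=0$ remains $\lambda^0$. So, if the approximations are fine enough, there is a ball about the origin with the following property: for $a\in K$ in this ball, every final segment of $u^*(a,\cdot)$ keeps the trajectory starting at $a$ in a fixed compact subset of $\{V<\varepsilon\}$. If $0\notin K$, take any ball about the origin that misses $K$. Choose a smooth function $\vartheta:\R^n\to[0,T+2]$ with $\vartheta(0)=0$ and $\vartheta=T+2$ outside the ball. Use $(\theta-\vartheta(x))/M'$, with $M'$ large, as the last integrator. Starting it at zero means starting $\theta$ at $\vartheta(a)$, and all such solutions tend to the origin.

\vspace{0.1cm}

We turn to conditions that involve only the size of the adjoint variable $\nu$.

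\begin{theorem}
\label{test}
Assume (H). Let $H:[0,1]\times K\to\R^n$ and its derivative $H_s$ be continuous, with $H(0,a)=0$, $H(1,a)=a$ and $\|H_s\|\le\ell$. Let $C$ be the image of $H$. Let $0\le\tau_1<\tau_2$, and let $\omega$ be a positive continuous function with
$$
\int_{\tau_1}^{\tau_2}\frac{d\tau}{\omega(\tau)}>\ell .
$$
Suppose that every ray of level $\varepsilon$ satisfies
\begin{equation}
\label{growth}
\|\nu(\tau)\|\le-\omega(\tau)\,S(x(\tau),\nu(\tau))
\end{equation}
whenever $\tau_1\le\tau\le\tau_2$ and $x(\tau)\in C$. Then (i)--(iii) of Theorem \ref{main} hold.

In particular, they hold if $K$ is star-shaped about the origin and there is one instant $\tau_1>0$ at which no ray of level $\varepsilon$ is in $K$.
\end{theorem}

{\bf Proof.} Denote the integral by $I$, and put
$$
h(\tau,a)=H\Big(\frac1I\int_{\tau_1}^{\tau}\frac{ds}{\omega(s)},\,a\Big).
$$
On a ray of level $\varepsilon$ we have $\nu\neq0$, since $\nu$ solves a linear equation and $\nu(0)\ne0$. So when the ray meets $h(\tau,a)$ at time $\tau$,
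$$
\langle\nu,h_\tau\rangle\le\frac{\ell\,\|\nu\|}{I\,\omega(\tau)}<\frac{\|\nu\|}{\omega(\tau)}\le-S .
$$
This is (\ref{strict}) with $e\equiv\varepsilon$. The constant control $\lambda^0$ satisfies (\ref{below}) at $\tau_1$. Lemma \ref{lift} gives (P).

For the last statement take $H(s,a)=sa$, so that $C=K$. By (R), some ray of level $\varepsilon$ is at $x$ at time $\tau>0$ exactly when $G(x,\mu,\tau)=\varepsilon$ and $d(x,\mu,\tau)=0$ for some $\mu$. As $K\times\cR$ is compact, the rays avoid $K$ during an interval $[\tau_1,\tau_2]$. Then (\ref{growth}) is vacuous, and $\omega$ can be any sufficiently small constant.

{\bf Q.E.D.}

\vspace{0.1cm}

The last statement places no restriction on the rays before or after the instant $\tau_1$, and it does not assume that $K$ is illuminated.

\begin{theorem}
\label{osgood}
Assume (H). Suppose that for each compact $C\subset A$ there are $\tau_1$ and a positive continuous function $\omega$ on $[\tau_1,\infty)$ such that
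\begin{equation}
\label{diverge}
\int_{\tau_1}^\infty\frac{d\tau}{\omega(\tau)}=\infty
\end{equation}
and (\ref{growth}) holds on rays of level $\varepsilon$ whenever $\tau\ge\tau_1$ and $x(\tau)\in C$. Then (\ref{system}) is stabilizable over $K$ with $n+1$ integrators if and only if $K\subset A$ and $K$ can be contracted to a point within $A$. If $A=\R^n$, this is true of every $K$.
\end{theorem}

{\bf Proof.} We first show that $A$ is the set of points that can be steered into $B$ by relaxed controls. Points of $A$ can be so steered by reversing a ray. Conversely, let $x\notin B$ be such a point, and take the least $\tau$ with $\min_\mu G(x,\mu,\tau)\le\varepsilon$. Then $\tau>0$, the minimum equals $\varepsilon$, and a minimizer has $d=0$. By (R), $x\in A$. By (H), every point of $A$ can be steered arbitrarily close to the origin. Hence $A$ is open and connected.

Suppose that the system is stabilizable over $K$. By Theorem \ref{necess} with a smaller $\varepsilon$, a continuous family of trajectories carries $K$ into a Euclidean ball contained in $B$. These trajectories lie in $A$, so $K\subset A$ and $K$ is contractible within $A$.

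Conversely, a contraction of $K$ in $A$ can be made to end at the origin. Make it constant in $s$ near both ends and smooth it by convolution in $s$. We obtain a map $H$ as in Theorem \ref{test}, with image $C\subset A$. By (\ref{diverge}), that theorem applies when $\tau_2$ is large.

{\bf Q.E.D.}

\vspace{0.1cm}

Under (T), the hypothesis of Theorem \ref{osgood} holds if $\|\nu(\tau)\|=O(\tau\log\tau)$ on the rays, uniformly over compact subsets of $A$. Growth like $\tau\log^2\tau$ is already too fast, as the next theorem shows.

\begin{theorem}
\label{sharp}
Let $\omega$ be positive, continuous and nondecreasing on $[1,\infty)$, with $\int_1^\infty d\tau/\omega(\tau)<\infty$. There are a $C^\infty$ system in $\R^2$, affine in one control $|u|\le1$, and a choice of $V$ and $\varepsilon$ with the following properties. Conditions (H) and (T) hold, with $w$ smooth and stationary. Over each compact $C\subset A$, the rays of level $\varepsilon$ satisfy (\ref{growth}) for all sufficiently large $\tau$. Yet $A$ contains a compact arc $K$ over which the system is not stabilizable with any number of integrators.
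\end{theorem}

{\bf Proof.} Since $\sum_{j\ge1}2^j/\omega(2^j)<\infty$, we can choose a summable sequence $c_j\ge j^{-2}$ with $c_j2^{-j}\omega(2^j)\to\infty$. The function
$$
g(\tau)=\sum_{j\ge1}c_j2^{-j}\exp(-2^{-j}\tau)
$$
is decreasing and integrable. For $2^j\le\tau<2^{j+1}$ we have $g(2\tau)\ge c_j2^{-j}\exp(-4)$. Hence, as $\tau\to\infty$,
\begin{equation}
\label{gbounds}
g(2\tau)\,\omega(\tau)\to\infty,\qquad 1/g(\tau)=O(\tau\log^2\tau),\qquad g^{(i)}(\tau)=O(\tau^{-1-i}),
\end{equation}
where the last bound follows from the boundedness of $y^{i+1}\exp(-y)$ for $y\ge0$. Define $\alpha$ near $4\pi/3$ by $\alpha(4\pi/3)=0$ and
$$
\alpha\Big(\frac{4\pi}3\pm\int_\tau^\infty g\Big)=g(\tau)\qquad\mbox{for large }\tau .
$$
Up to sign, the $i$-th derivative of $\alpha$ is $(g^{-1}\,d/d\tau)^ig$. By (\ref{gbounds}) and induction, this is $O(\tau^{-1}\log^{2i}\tau)$, and each further differentiation in $\tau$ gains a factor $\tau^{-1}$ up to logarithms; in particular every derivative of $\alpha$ tends to zero at $4\pi/3$. So $\alpha$ is $C^\infty$. Extend it to a smooth $2\pi$-periodic function that equals $1$ near $0$ and is positive except at $4\pi/3$ modulo $2\pi$.

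Take polar coordinates $(r,\varphi)$ in which the origin is the point $r=2$, $\varphi=0$. For $r\ge1$ put
$$
\dot r=\beta(r),\qquad \dot\varphi=\frac{1+u}2\,\alpha(-\varphi)-\frac{1-u}2\,\alpha(\varphi),
$$
and extend the system smoothly to $r<1$. Here $\beta$ is smooth and bounded, $\beta(1)=0$, $\beta>0$ on $(1,2)$, $\beta<0$ on $(2,\infty)$, and $\beta(r)=2-r$ near $2$. Near the origin take $V=(r-2)^2+\varphi^2$ and $w=-\varphi$, with $V$ extended to be positive and proper. There $\dot\varphi=u$, so (H) and (T) hold for small $\varepsilon$. The circle $r=1$ is invariant, and every angle can be steered to $0$ modulo $2\pi$ by $u=1$ or $u=-1$. Hence $A=\{r>1\}$.

Write $\nu=\nu_r\,dr+\nu_\varphi\,d\varphi$ on a ray of level $\varepsilon$. By (\ref{ray}), $\beta(r)\nu_r$ is constant, and $\nu_r\equiv0$ if $r(0)=2$. Also $|r(\tau)-2|\ge|r(0)-2|=|\beta(r(0))|$. On a compact $C\subset A$ the function $|\beta(r)|$ is at least a positive multiple of $|r-2|$. So $\nu_r$ is bounded over $C$.

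The component $\nu_\varphi$ solves a scalar linear equation, so it vanishes identically or keeps its sign. By symmetry assume $\nu_\varphi>0$. The minimizing control is $u=-1$, so $d\varphi/d\tau=\alpha(\varphi)$ and $\alpha(\varphi)\nu_\varphi$ is constant. For large $\tau$ we have $\alpha(\varphi(\tau))=g(\tau+c)\ge g(2\tau)$, where $c$ is bounded over all these rays. By (\ref{gbounds}), $\nu_\varphi=o(\omega(\tau))$ uniformly. Since $S\le-\gamma$ and $\omega\to\infty$, the inequality (\ref{growth}) holds over $C$ for large $\tau$.

Let $K=\{r=2,\ 2\pi/3\le\varphi\le4\pi/3\}$, and follow $\varphi$ as a real number. Every relaxed trajectory satisfies $-\alpha(\varphi)\le\dot\varphi\le\alpha(-\varphi)$. Thus one that starts at $2\pi/3$ has $\varphi\le2\pi/3$ forever, and one that starts at $4\pi/3$ has $\varphi\ge4\pi/3$ forever. If (P) held, the final angle would be a continuous function on $K$ with values within $\sqrt\varepsilon$ of the multiples of $2\pi$. It would be at most $\sqrt\varepsilon$ at one end of $K$ and at least $2\pi-\sqrt\varepsilon$ at the other. This is impossible, and Theorem \ref{necess} completes the proof.

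{\bf Q.E.D.}

\vspace{0.1cm}

We close with a system for which the integrators are needed. Let $K$ and $\Gamma$ be the two components of a Whitehead link in $\R^3$, with $0\notin\Gamma$. They are unknotted and have linking number zero, but the link is not split \cite{Rolfsen}. Let $b\ge0$ be a smooth bounded function that vanishes exactly on $\Gamma$, and consider
$$
\dot x=b(x)u,\qquad \|u\|\le1 .
$$
Let $V=\frac12\|x\|^2$, with $\varepsilon$ so small that $B$ misses $\Gamma$. Then (H) holds with $w=-x/\max(1,\|x\|)$, and (T) holds as well. We have $A=\R^3\setminus\Gamma$ and $S=-b(x)\|\nu\|$, so (\ref{growth}) holds with constant $\omega$ over each compact subset of $A$. The linking number identifies $\pi_1(A)$ with the integers, so $K$ is contractible within $A$. By Theorems \ref{osgood} and \ref{main}, a continuous stationary feedback with four integrators stabilizes the system over $K$.

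No feedback $u(t,x)$ without integrators does so. Otherwise, by the proof of Theorem \ref{necess} with $k=0$, the time $T$ map of the field (\ref{moll}) would be a homeomorphism of $\R^3$ that fixes $\Gamma$ and carries $K$ into the interior of the ball $B$. The link would then be split.

\end{document}
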